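\documentclass[a4paper,UKenglish,cleveref,autoref,numberwithinsect]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{Sequencing with a Single Sample: One Short Proof for Three Classes of Distributions}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Sequencing with a Single Sample: One Short Proof}

\authorrunning{Claude}
\Copyright{Claude}

\ccsdesc[500]{Theory of computation~Scheduling algorithms}
\keywords{Stochastic scheduling, Sampling, Coupling}

\newcommand{\alg}{\texttt{\textup{SAM}}}
\newcommand{\rand}{\texttt{\textup{RND}}}
\newcommand{\noise}{\texttt{\textup{NOISE}}}
\newcommand{\E}[1]{\mathbb{E}[\,#1\,]}
\newcommand{\prob}[1]{\mathbb{P}[\,#1\,]}
\newcommand{\cost}{\textup{cost}}
\newcommand{\rog}{\textup{rog}}

\begin{document}

\maketitle

\begin{abstract}
Jobs with independent stochastic processing times are to be sequenced on one machine so as to minimize the expected total weighted completion time, and only one sample per job is known. Te Rietmole and Uetz proved that sequencing by weight over sample is in expectation no worse than a uniformly random sequence in three cases: all distributions are symmetric, all are scaled copies of one distribution, or all are translates of one distribution and the weights are equal. They treat each case by its own manipulation of double integrals. This paper proves all three with one argument of a few lines. Sorting the jobs by the noise in their samples costs the same as a random sequence, and sorting by the samples themselves can only correct mistakes of that order. No densities are needed, provided that ties are broken uniformly at random.
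\end{abstract}

\section{Introduction, Motivation, and Model}
\label{sec:intro}

By Smith's rule~\cite{Smith56}, the total weighted completion time $\sum_j w_jC_j$ on a single machine is minimized by sorting the jobs according to weight over processing time. Rothkopf~\cite{Rothkopf66} showed that for stochastic jobs one may substitute expected processing times. Te Rietmole and Uetz~\cite{RU24}, see also~\cite{R23}, asked what remains when the expectations are unknown and one sample per job is substituted instead. The resulting algorithm, called \alg, can be much worse than the algorithm \rand\ that picks a sequence uniformly at random. Their main result is that \alg\ is no worse than \rand\ in expectation for three classes of instances: symmetric distributions, scaled copies of one distribution, and, for unit weights, translates of one distribution. The single sample model has since been studied for spanning trees as well~\cite{HSU24}.

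The proof in~\cite{RU24} first bounds a relative optimality gap by the probability of misordering two jobs. It then writes this probability as a double integral and estimates it once per class, in the symmetric case by reflecting triangular domains of integration. The estimates can be shortened with known facts about \emph{stochastic precedence}, the relation $\prob{X\le Y}\ge 1/2$ for independent $X$ and $Y$~\cite{AKS02}. Del Barrio, Cuesta-Albertos and Matr\'an~\cite[Section~2.2]{BCM18} derive this relation from stochastic dominance by comparing integrals, which covers the second and third class. In their Proposition~2.1 they derive it for symmetric distributions with ordered means by a change of sign, which covers the first. This combination is the shortest route to the result that we know from earlier work. It still consists of a reduction to pairs and two different probabilistic lemmas.

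This paper gives one argument for all three classes, with no integral and no auxiliary probabilistic lemma. We introduce a fictitious algorithm that discards the information in the samples and sorts by their noise alone. It costs the same as \rand, and for every outcome of the samples, its sequence is at least as expensive as that of \alg. The complete proof consists of one cost formula and two paragraphs. It also covers distributions without densities if ties are broken uniformly at random. For the scaled and the translated class, it moreover yields stochastic dominance over \rand.

The ingredients are elementary and have precedents. Splitting the cost over pairs of jobs is standard and is used in~\cite{RU24}. For a single pair with symmetric distributions, our argument is the sign change of~\cite[Proposition~2.1]{BCM18}, and a pairing of samples by symmetry is also the intuition offered in~\cite[Section~5.1]{RU24}. Fixing the noise while varying the signal is familiar from the unbiasedness of rank tests~\cite{Lehmann51}, and a related monotonicity of noisy rankings appears in~\cite[Section~3.1]{KR21}. Our contribution is to use the order of the noise as the benchmark schedule, which makes the three cases one. None of the cited results is used in the proofs.

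\section{Preliminaries: Cost of a Sequence by Pairs}
\label{sec:prelim}

An instance $I$ has $n$ non-preemptive jobs with weights $w_j>0$ and independent processing times $P_j\ge 0$ with means $E_j:=\E{P_j}\in(0,\infty)$.\footnote{Theorem~\ref{thm:main} extends to jobs of weight zero. \alg\ puts them last, where they cost nothing, while they can only increase the cost of \rand.} The scheduler sees the weights and samples $p'_j\sim P_j$, which are independent of each other and of the actual processing times. Write
\[
r_j:=E_j/w_j \qquad\text{and}\qquad s_j:=p'_j/w_j
\]
for the true and the sampled ratio of job $j$.

\begin{definition}
Let $\tau$ be a uniformly random order of the jobs, independent of everything else. Algorithm \rand\ uses the sequence $\tau$. Algorithm \alg\ sorts the jobs by non-decreasing $s_j$ and breaks ties according to $\tau$.
\end{definition}

If the $P_j$ have densities, as assumed in the proofs of~\cite{RU24}, ties have probability zero and the tie-breaking rule is immaterial.

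Let $c(\sigma)$ be the expected value of $\sum_j w_jC_j$ for a fixed sequence $\sigma$. The expected completion time of job $k$ is $E_k$ plus the sum of $E_j$ over all earlier jobs $j$. Since $w_kE_j=w_jw_kr_j$, we get
\begin{equation}\label{eq:cost}
c(\sigma)=\sum_k w_kE_k\ +\sum_{(j,k):\ j\text{ before }k\text{ in }\sigma} w_jw_k\,r_j\,.
\end{equation}
So each pair of jobs pays the product of its weights times the true ratio of whichever job goes first. Every algorithm $\Pi$ below chooses a random sequence $\sigma_\Pi$ that is independent of the actual processing times. Its expected cost is therefore $\cost_I(\Pi)=\E{c(\sigma_\Pi)}$.

\section{Well Behaved Distributions and Noise as Adversary}
\label{sec:main}

We state the three classes of~\cite{RU24} without reference to densities.

\begin{definition}\label{def:classes}
An instance is
\begin{itemize}
\item \emph{symmetric} if $P_j-E_j$ is distributed like $E_j-P_j$ for every $j$,
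\item \emph{shape-uniform} if all $P_j/E_j$ have the same distribution,
\item \emph{translation-identical} if all $P_j-E_j$ have the same distribution and all $w_j=1$.
\end{itemize}
\end{definition}

For distributions with densities $f_j$, these conditions cover $f_j(E_j-x)=f_j(E_j+x)$, $f_j(x)=\lambda_jg(\lambda_jx)$ and $f_j(x)=g(x-E_j+E)$, respectively, which are the forms used in~\cite{RU24}. In each class we view the sampled ratio as the true ratio perturbed by noise.

\begin{definition}
Given an instance and one of the three classes that contains it, define the \emph{noise} $z_j$ of job $j$ by
\begin{equation}\label{eq:noise}
s_j=\begin{cases}
r_j+z_j & \text{in the symmetric and translation-identical class},\\
r_j\cdot z_j & \text{in the shape-uniform class (here $z_j\ge 0$)}.
\end{cases}
\end{equation}
Algorithm \noise\ sorts the jobs by non-decreasing $z_j$ and breaks ties according to $\tau$.
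\end{definition}

Explicitly, $z_j=(p'_j-E_j)/w_j$ in the first case and $z_j=p'_j/E_j$ in the second. The scheduler cannot run \noise, which serves only for the analysis. The following theorem comprises Theorems~5.3, 5.5 and~5.7 of~\cite{RU24}.

\begin{theorem}\label{thm:main}
If instance $I$ is symmetric, shape-uniform or translation-identical, then
\[
\cost_I(\alg)\ \le\ \cost_I(\noise)\ =\ \cost_I(\rand)\,.
\]
\end{theorem}

\begin{proof}
\emph{The equality.} For $j\ne k$, the noises $z_j$ and $z_k$ are independent. By Definition~\ref{def:classes}, they are both symmetric about zero or they have the same distribution. Either way, $z_j-z_k$ is distributed like $z_k-z_j$. As ties are broken fairly, \noise\ puts $j$ before $k$ with probability $1/2$, just as \rand\ does. By~\eqref{eq:cost}, their expected costs agree.

\emph{The inequality.} Fix the samples and $\tau$. Suppose that \noise\ gives a pair its cheaper order, that is, it puts $j$ before $k$ and $r_j<r_k$. Then $z_j\le z_k$, so $s_j\le s_k$ by~\eqref{eq:noise}. Equality $s_j=s_k$ requires $z_j=z_k$, in which case $\tau$ has $j$ before $k$. Hence \alg\ puts $j$ before $k$, too. Thus no pair pays more in~\eqref{eq:cost} under \alg\ than under \noise, and $c(\sigma_{\alg})\le c(\sigma_{\noise})$. Take expectations.
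\end{proof}

Some assumption on ties is necessary once atoms are allowed. Take two jobs of unit weight with $P_1\in\{0,4\}$ and $P_2\in\{0,8\}$, each equal to zero with probability $3/4$. This instance is shape-uniform, and both samples vanish with probability $9/16$. Breaking that tie in favour of job~2 is therefore worse than \rand.

\section{Stochastic Dominance and Relative Optimality Gap}
\label{sec:more}

The proof of Theorem~\ref{thm:main} is complete. This section records one strengthening that follows from it, and recovers the remaining performance guarantee of~\cite{RU24}.

\subsection{Dominance for Scaled and Translated Distributions}

Since \alg\ and \noise\ were compared outcome by outcome, for two of the classes the comparison extends beyond expectations.

\begin{corollary}\label{cor:dominance}
If $I$ is shape-uniform or translation-identical, then for all $t$,
\[
\prob{c(\sigma_{\alg})>t}\ \le\ \prob{c(\sigma_{\rand})>t}\,.
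\]
\end{corollary}

\begin{proof}
The $z_j$ are independent and identically distributed, and $\tau$ is uniform. So the distribution of $\sigma_{\noise}$ is invariant under relabelling the jobs, and hence uniform. The claim follows because $c(\sigma_{\alg})\le c(\sigma_{\noise})$ for every outcome.
\end{proof}

The next example shows that the corollary fails for the symmetric class.

\begin{example}
Take three jobs of unit weight, with $P_1$ uniform on $\{2,6\}$, $P_2=5$, and $P_3$ uniform on $\{4,8\}$. The unique most expensive sequence is $3,2,1$. \alg\ chooses it with probability $1/4$, and \rand\ with probability only $1/6$.
\end{example}

\subsection{Separated Ratios}

Let $L_I$ and $H_I$ be the smallest and largest value of $c$, and assume $L_I<H_I$. The relative optimality gap of~\cite{RU24} is $\rog_I(\Pi):=(\cost_I(\Pi)-L_I)/(H_I-L_I)$. Sorting by $r_j$ minimizes the payment of every pair in~\eqref{eq:cost}, and the reverse sequence maximizes it. With $\Delta_{jk}:=w_jw_k(r_k-r_j)$ this gives
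\begin{equation}\label{eq:rog}
\rog_I(\Pi)=\frac{\sum_{r_j<r_k}\Delta_{jk}\,\prob{\Pi\text{ puts $k$ before $j$}}}{\sum_{r_j<r_k}\Delta_{jk}}\,,
\end{equation}
which is Lemma~4.3 of~\cite{RU24}. In particular $\rog_I(\rand)=1/2$, so Theorem~\ref{thm:main} says that $\rog_I(\alg)\le 1/2$ in all three classes. Call an instance \emph{$\alpha$-separated}, for $\alpha\ge1$, if $r_j<r_k$ implies $\alpha r_j\le r_k$. The exponential case of the following bound is Theorem~5.10 of~\cite{RU24}.

\begin{corollary}
Let $I$ be shape-uniform and $\alpha$-separated with $L_I<H_I$, and let $X,X'$ be independent copies of $P_1/E_1$. Then $\rog_I(\alg)\le\prob{X\ge\alpha X'}$. For exponential processing times this bound equals $1/(1+\alpha)$.
\end{corollary}

\begin{proof}
If $r_j<r_k$ and \alg\ puts $k$ before $j$, then $r_jz_j\ge r_kz_k$, and so $z_j\ge\alpha z_k$. Since $(z_j,z_k)$ is distributed like $(X,X')$, the bound follows from~\eqref{eq:rog}. In the exponential case, $\prob{X\ge\alpha X'}=\E{e^{-\alpha X'}}=1/(1+\alpha)$.
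\end{proof}

\section{Conclusions}
\label{sec:final}

The proof of Theorem~\ref{thm:main} uses just two properties of the samples:
\begin{enumerate}[(i)]
\item $\prob{z_j<z_k}=\prob{z_k<z_j}$ for all $j$ and $k$,
\item $s_j=\varphi(r_j,z_j)$ for a common function $\varphi$ that is non-decreasing in the true ratio and strictly increasing in the noise.
\end{enumerate}
It therefore applies unchanged to other instances with these properties. For example, with unit weights, each $P_j-E_j$ may be the sum of a term with a common distribution and a symmetric term that is specific to job $j$, all terms being independent.

The two properties also explain the restriction to unit weights for translates. Dividing a common asymmetric noise by different weights can destroy~(i), and Example~5.8 of~\cite{RU24} shows that \alg\ can then be worse than \rand. We leave open whether a similar comparison works on parallel machines, where the cost no longer splits over pairs as in~\eqref{eq:cost}.

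\end{document}
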